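# Slow, Untuned Environmental Forcing Cannot Beat the Adiabatic Stability Threshold of Large Random Ecological Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A recent theory estimates the maximal Lyapunov exponent of a slowly forced ecological network by the time average of its rightmost spectral edge. The derivation assumes that one eigenvalue dominates throughout the forcing cycle, which large random community matrices need not satisfy. Here, we prove that the estimate is asymptotically exact without this assumption. For random, predator-prey, and competition-mutualism communities of fixed connectance, any prescribed accuracy holds with high probability once the community is large enough and the forcing slow enough. The two requirements are independent, so the period may grow arbitrarily fast with the number of species. The result covers every bounded, slowly varying, stationary ergodic scalar environment that is independent of the interactions. Its main part is a lower bound, which shows that such forcing cannot stabilize a typical large community beyond the adiabatic threshold. An exactly solvable example shows that the conclusion does not follow from the elliptic law alone.

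## I. Introduction

Random matrices give a simple account of when a diverse community recovers from a small disturbance. May [1] found that recovery fails once the interactions are too strong or too numerous. Allesina and Tang [2] used the elliptic law [3] to show how this threshold depends on the correlation $\tau$ between reciprocal interactions.

Nag Chowdhury [4] recently extended this picture to interactions modulated with amplitude $\varepsilon$ and frequency $\omega$. For a large number of species $S$ and small $\omega$, that study predicts the maximal Lyapunov exponent

$$
\Lambda_{\rm ad}=-d+(1+\tau)\sigma\sqrt C\,M,\qquad M=\frac1{2\pi}\int_0^{2\pi}\sqrt{1+\varepsilon^2\cos^2\theta}\,d\theta . \tag{1}
$$

Here $d$ is the self-regulation rate, $\sigma$ the interaction strength, and $C$ the connectance. Simulations with $S=100$ support the prediction. Its derivation requires a positive gap between the two largest real parts of the instantaneous eigenvalues. This gap vanishes whenever the leading eigenvalue is non-real or two eigenvalues exchange the lead.

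Without a gap, a perturbation may fail to follow the fastest-growing mode, and the community could be more stable than predicted. This raises a question: *is there a range of slow frequencies, possibly depending on $S$, in which a typical large community beats Eq. (1)?*

Earlier results leave this question open. At fixed dimension, adiabatic formulas are known when one eigenvalue dominates [5], notably for irreducible cooperative systems [6,7]. Kumar, Gefen, and Snizhko [8] argue that noise steers slow non-Hermitian evolution toward the fastest-growing mode, but the model of Ref. [4] contains no dynamical noise. Mean-field theory for fluctuating interactions [9] and free limits of matrix differential equations [10] send the dimension to infinity on fixed time intervals. Recent convergence theorems for eigenvalues of polynomials in random matrices [11,12] concern a fixed polynomial. None of these controls the present model over a period such as $e^S$.

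In this study, we answer the question in the negative and prove Eq. (1) uniformly over slow environments. The upper bound follows from the classical freezing argument [13]. The lower bound is the new contribution. We modify the interactions of one species so as to create a mode that grows at the adiabatic rate for all time. We then show that this modification could not have raised the exponent appreciably.

The second step uses subharmonicity of Lyapunov exponents, following Herman [14] and Craig and Simon [15], and is related in spirit to Śniady's random regularization [16]. Creating modes by low-rank perturbations is familiar from static outlier theory [17], and the Fock-space model used below is standard in free probability [18].

## II. Mathematical Model

### A. Theoretical Framework

We consider the linearized dynamics

$$
\dot{\mathbf x}=[-dI+B+f(t)H]\,\mathbf x,\qquad \mathbf x\in\mathbb R^S. \tag{2}
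$$

The environment $f$ is a stationary ergodic process. The periodic model of Ref. [4] is $f(t)=\varepsilon\cos(\omega t+\theta_0)$ with a uniform phase $\theta_0$, which does not affect the exponent. Quasi-periodic and stochastic environments are also included.

For each pair $(B,H)$, the subadditive ergodic theorem gives an almost surely constant growth rate $\Lambda$ for the norm of the propagator. For periodic forcing, it is the largest real part of a Floquet exponent. For a general environment, we define $\Lambda_{\rm ad}$ by Eq. (1) with $M=\mathbb E\sqrt{1+f(0)^2}$.

### B. Interaction Architectures

As in Ref. [4], $B$ and $H$ are independent samples from the same ensemble, with zero diagonal. Nonzero entries have independent magnitudes distributed as $|\mathcal N(0,\sigma^2/S)|$.

*Random communities.* Each off-diagonal entry is independently present with probability $C$ and has a fair random sign. Here $\tau=0$.

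*Predator-prey communities.* Each pair of species independently interacts with probability $C$, with signs $(+,-)$ and $(-,+)$ equally likely. Here $\tau=-2/\pi$.

*Competition-mutualism communities.* The construction is the same with signs $(+,+)$ and $(-,-)$. Here $\tau=2/\pi$.

## III. Uniform Bounds for the Maximal Lyapunov Exponent

### A. Assumptions and Main Result

We assume:

1. The architecture and the parameters $\sigma>0$, $0<C\le1$, and $\varepsilon>0$ are fixed.
2. The environment is independent of $(B,H)$. Its law may depend on $S$.
3. Its paths satisfy $|f(t)|\le\varepsilon$ and $|f(t)-f(s)|\le\nu|t-s|$. For cosine forcing, $\nu=\varepsilon\omega$.

**Theorem.** *For every $\delta>0$ there are $\nu_0>0$ and $S_0$ such that, for every $S\ge S_0$ and every environment satisfying these assumptions with $\nu\le\nu_0$,*

$$
\mathbb P\big(|\Lambda-\Lambda_{\rm ad}|>\delta\big)\le S^{-2}.
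$$

We first normalize the problem. Put

$$
\alpha=1+\tau,\qquad R=\sqrt{1+\varepsilon^2},\qquad X_0=\frac{B}{\sigma\sqrt C},\qquad X_1=\frac{H}{\sigma\sqrt C}.
$$

Remove the factor $e^{-dt}$ and use $\sigma\sqrt C\int_0^t\sqrt{1+f^2}$ as the new time. Equation (2) becomes

$$
\dot{\mathbf x}=X(v(t))\,\mathbf x,\qquad X(v)=v_0X_0+v_1X_1,\qquad v=\frac{(1,f)}{\sqrt{1+f^2}}. \tag{3}
$$

The unit vector $v$ satisfies $v_0\ge1/R$ and has Lipschitz constant at most $\nu/(\sigma\sqrt C)$. If $\lambda$ is the growth rate of Eq. (3), the ergodic theorem gives $\Lambda=-d+\sigma\sqrt C\,M\lambda$. Since $M\le R$, it suffices to show that $\lambda$ is close to $\alpha$.

We choose a large even integer $N$ and set

$$
\eta=\frac{\log N}{N}.
$$

Next we choose a small $\kappa\le1$ depending on $N$, and finally we let $S$ be large. A *slow path* is a $\kappa$-Lipschitz path in the unit circle. Its propagator under Eq. (3) is $U(t,s)$, and we write $u=t-s\ge0$. An event has *overwhelming probability* if its complement has probability smaller than every fixed power of $1/S$.

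### B. Upper Bound from the Spectral Edge

**Lemma 1.** *If $\kappa$ is small enough, there is a constant $D$ such that, with overwhelming probability, $\|X_0\|,\|X_1\|\le3$ and*

$$
\|U(t,s)\|\le De^{(\alpha+\eta)u}
$$

*for all slow paths and all $t\ge s$. The same holds for every propagator $U^{(i)}$ obtained by setting row and column $i$ to zero.*

*Proof.* We use the sharp matrix concentration theorem of Brailovskaya and van Handel [19, Sec. 2.3]. Let $Y$ be an $n\times n$ Hermitian matrix, equal to a deterministic matrix plus independent centered Hermitian summands of norm at most $r$. Let $a^2=\|\mathbb E(Y-\mathbb EY)^2\|$, and let $b^2$ be the norm of the covariance matrix of its entries. With probability at least $1-2ne^{-x}$, its spectrum lies within

$$
O\big(\sqrt{ab}\,\log^{3/4}n+b\sqrt x+r^{1/3}a^{2/3}x^{2/3}+rx\big)
$$

of the spectrum of the matrix with jointly semicircular entries and the same mean and covariance.

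Delete every reciprocal pair of $X_0$ or $X_1$ having an entry larger than $S^{-1/2}\log S$ in modulus. This preserves centering and, with overwhelming probability, changes nothing. Apply the theorem to the Hermitian dilation of $z-X(v)$, with $x=\log^2S$. The error is $o(1)$, because $a=O(1)$, $b=O(S^{-1/2})$, and $r=O(S^{-1/2}\log S)$.

The matrices $\mathbb EXX^{T}$, $\mathbb EX^{T}X$, and $\mathbb EX^2$ are scalar, with values tending to $1$, $1$, and $\tau$. The semicircular model of $X(v)$ therefore has the $*$-moments of an elliptic element with these parameters. The limiting element has norm less than $3$, and its spectrum is the filled ellipse with semiaxes $1\pm\tau$ [20].

A finite net in $(v,z)$ now gives $\|X(v)\|\le3$ and a uniform resolvent bound on $\operatorname{Re}z\ge\alpha+\eta/2$. Contour integration yields $\|e^{uX(v)}\|\le D_1e^{(\alpha+\eta/2)u}$.

Choose $u_0$ with $D_1e^{-\eta u_0/2}\le1/2$. For small $\kappa$, comparison with a constant path gives $\|U(s+u_0,s)\|\le e^{(\alpha+\eta)u_0}$, and iteration proves the bound. The same argument and a union bound apply to the $S$ minors. ∎

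Thus $\lambda\le\alpha+\eta$, simultaneously for all slow environments. We now turn to the lower bound.

### C. Large-System Response of a Single Species

Let $\mathcal F=\bigoplus_{n\ge0}(\mathbb R^2)^{\otimes n}$, with unit vector $\Omega$ at level zero, and let $\ell(v)\xi=v\otimes\xi$. Define

$$
\partial_t\Psi(t,s)=[\ell(v(t))+\tau\ell(v(t))^*]\,\Psi(t,s),\qquad \Psi(s,s)=\Omega . \tag{4}
$$

Multiplying level $n$ by $\rho^n$ changes the generator to $\rho\ell+\tau\rho^{-1}\ell^*$. For $\rho\ge0.9$, its symmetric part has norm at most $\rho+\tau/\rho$. Hence the propagator of Eq. (4) has norm at most $e^{\alpha u}$, and the levels of $\Psi$ satisfy

$$
\|\Psi_n(t,s)\|\le\rho^{-n}e^{(\rho+\tau/\rho)u},\qquad\rho\ge0.9. \tag{5}
$$

For a tensor series $y=\sum_n y_n$ whose level norms grow at most exponentially, define the *response kernel* $k[y]=\sum_n\langle y_n,\Psi_n\rangle$. For $w\in\mathbb R^2$,

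$$
k[y\otimes w\otimes y'](t,s)=\int_s^t k[y](t,r)\,\langle w,v(r)\rangle\,k[y'](r,s)\,dr . \tag{6}
$$

Indeed, for homogeneous $y'$, contract the last tensor factors of $\Psi$ against $w\otimes y'$. The result solves Eq. (4) with zero initial value and source $\langle w,v\rangle k[y']\Omega$. Duhamel's formula and summation over levels give Eq. (6).

In particular, $G=k[\Omega]$ satisfies

$$
\Psi(t,s)=G(t,s)\Omega+\int_s^t\Psi(t,r)\otimes v(r)\,G(r,s)\,dr, \tag{7}
$$

$$
\partial_tG(t,s)=\tau\int_s^t\langle v(t),v(r)\rangle G(t,r)G(r,s)\,dr . \tag{8}
$$

We next realize these kernels in the finite community. Let $\Pi$ be the coordinate projection onto the support of the first row of $X_0$. Let $\mathcal G$ be the $\sigma$-field generated by all the matrix data except the magnitudes of the nonzero entries in that row.

**Lemma 2.** *For each deterministic $y\in\mathcal F$ orthogonal to $\Omega$, there is a $\mathcal G$-measurable $\tilde y\in\operatorname{ran}\Pi$ with $\|\tilde y\|\le\|y\|/\sqrt C$ such that*

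$$
\big|\langle\tilde y,U(t,s)e_1\rangle-k[y](t,s)\big|\le S^{-1/10}\|y\|\,e^{(\alpha+2\eta)u}
$$

*for all slow paths and all $t\ge s$. This holds on an event of overwhelming probability that does not depend on $y$.*

*Proof.* For $u>\log^2S$, the claim follows from Lemma 1 and $\|\Psi\|\le e^{\alpha u}$. We therefore consider only intervals of length at most $\log^2S$.

Call a quantity *negligible* if it is uniformly bounded by $S^{-1/4}(\log S)^{O(1)}e^{(\alpha+\eta)u}$, where $u$ is the total length of the one or two intervals involved. Write $\simeq$ for equality up to a negligible term. Convolution with a kernel of size $O(e^{(\alpha+\eta)u})$ preserves negligibility. Primes refer to a second path and interval, and $\operatorname{tr}=S^{-1}\operatorname{Tr}$.

*Step 1: concentration.* Let $a_j$ and $b_j$ be row and column $i$ of $X_j$. They are independent of $U^{(i)}$. A bilinear form in these vectors with matrix $V$ deviates from its mean by more than $S^{-1/4}\|V\|$ with probability at most $2e^{-c\sqrt S}$. This is the Hanson–Wright inequality [21]. Its decoupling proof allows dependence between entries with the same species index.

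Slow paths of duration $\log^2S$ have an $S^{-1/4}$-net of size $\exp O(S^{1/4}\log^2S)$ in the uniform norm. By Duhamel's formula, passing to this net, and to a grid of durations, changes propagators negligibly. The same formula shows that $U-U^{(i)}$ has trace norm $O(ue^{(\alpha+\eta)u})$. A union bound gives, with overwhelming probability and for all $i$,

$$
a_j^TU^{(i)}b_l\simeq\tau\delta_{jl}\operatorname{tr}U,\qquad
\langle U^{(i)}b_j,U'^{(i)}b_l\rangle\simeq\delta_{jl}\operatorname{tr}U^TU'. \tag{9}
$$

For $i=1$, the forms $\langle\Pi U^{(1)}b_j,\Pi U'^{(1)}b_l\rangle$ are also negligibly close to their expectations given the minor. To see this, condition on $\Pi$. The entries of $b_0,b_1$ remain independent, centered, and subgaussian, so the same inequality applies. Changing one diagonal entry of $\Pi$ changes the conditional mean by $O(\|U^{(1)}\|\|U'^{(1)}\|/S)$. The bounded-differences inequality then gives the same tail bound for that mean.

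*Step 2: diagonal entries.* With $b(r)=\sum_jv_j(r)b_j$, we have the exact identity

$$
U(t,s)e_i=U_{ii}(t,s)e_i+\int_s^tU^{(i)}(t,r)\,b(r)\,U_{ii}(r,s)\,dr . \tag{10}
$$

Put $g=\operatorname{tr}U$. Equations (9) and (10) give

$$
\partial_tU_{ii}(t,s)\simeq\tau\int_s^t\langle v(t),v(r)\rangle g(t,r)U_{ii}(r,s)\,dr . \tag{11}
$$

Averaging over $i$ shows that $g$ solves Eq. (8) with a negligible additive error $E$. Define $\Phi$ by the Volterra equation

$$
\Phi(t,s)=g(t,s)\Omega+\int_s^tg(t,r)\,v(r)\otimes\Phi(r,s)\,dr .
$$

Differentiation gives

$$
\partial_t\Phi=(\ell+\tau\ell^*)\Phi+E(t,s)\Omega+\int_s^tE(t,r)\,v(r)\otimes\Phi(r,s)\,dr .
$$

In the supremum norm with weight $e^{-(\alpha+\eta)u}$, Duhamel's formula yields $\|\Phi-\Psi\|\le S^{-1/4}(\log S)^{O(1)}(1+\|\Phi\|)$. Hence $\Phi\simeq\Psi$, and level zero gives $g\simeq G$.

We may now replace $g$ by $G$ in Eq. (11). By Eq. (8), the resulting linear equation has fundamental solution $G$. Therefore $U_{ii}\simeq G$ for all $i$.

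*Step 3: inner products.* For kernels depending on two intervals, define the associative product

$$
(F_1\circ F_2)(t,s;t',s')=\int_s^t\!\!\int_{s'}^{t'}F_1(t,r;t',r')\,\langle v(r),v'(r')\rangle\,F_2(r,s;r',s')\,dr'\,dr .
$$

Put $\Gamma=\operatorname{tr}U^TU'$ and $\Gamma_0=\langle\Psi,\Psi'\rangle$. Take inner products in Eq. (10), use Eq. (9), and average over $i$. Together with Eq. (7), this gives

$$
\Gamma=GG'+\Gamma\circ GG'+E_1,\qquad \Gamma_0=GG'+\Gamma_0\circ GG',
$$

with $E_1$ negligible. Uniqueness for Volterra equations yields $\Gamma-\Gamma_0=E_1+E_1\circ\Gamma_0$. Thus $\Gamma\simeq\Gamma_0$.

*Step 4: choice of $\tilde y$.* Label a path and interval by $h$. With $i=1$, set

$$
x_h=\int_s^tU^{(1)}(t,r)\,b(r)\,G(r,s)\,dr .
$$

This vector is $\mathcal G$-measurable, and $\Pi x_h\simeq\Pi U(t,s)e_1$.

Take finitely many coefficients with $\sum_h|c_h|e^{(\alpha+\eta)u_h}\le1$. Write $\sum_hc_hx_h=V_0b_0+V_1b_1$, where the $V_j$ depend only on the minor. Since $\mathbb E[\Pi_{kk}(b_j)_l^2]\ge C/S$ for $k,l\ne1$, and cross terms vanish, the expectation given the minor satisfies

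$$
\mathbb E\|\Pi(V_0b_0+V_1b_1)\|^2\ge\frac CS\sum_j\sum_{k,l\ne1}(V_j)_{kl}^2 .
$$

Steps 1 and 3 and Eq. (7) now give, for all such coefficients,

$$
\Big\|\Pi\sum_hc_hx_h\Big\|^2\ge C\Big\|\sum_hc_h(\Psi_h-G_h\Omega)\Big\|^2-S^{-1/4}(\log S)^{O(1)} .
$$

Because $y\perp\Omega$, it follows that

$$
\min_{\tilde y}\ \sum_hc_h\big(k[y]_h-\langle\tilde y,x_h\rangle\big)\le S^{-1/9}\|y\|,
$$

where $\tilde y$ ranges over the ball of radius $\|y\|/\sqrt C$ in $\operatorname{ran}\Pi$. By the minimax theorem, one $\tilde y$ works for all coefficients.

This condition on $\tilde y$ involves only $\mathcal G$. Choose its solution of least norm, or zero if there is none. Taking a single coefficient of either sign proves the lemma. ∎

### D. A Response That Never Changes Sign

Cancellation is the obstacle to a lower bound at long times. We remove it by constructing a positive response kernel.

**Lemma 3.** *For large even $N$, there is a tensor series $\phi$ with $\|\phi_n\|\le3Ne^{\eta n}$ such that, if $\kappa$ is small enough,*

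$$
\tfrac14e^{(\alpha-\eta)u}\le k[\phi](t,s)\le2e^{(\alpha+\eta)u}
$$

*for all slow paths and all $t\ge s$.*

*Proof.* Let $w$ be uniform on the unit circle. For even $n\le N$, put $T_n=\mathbb Ew^{\otimes n}/\mathbb Ew_0^n$. Then $\langle T_n,v^{\otimes n}\rangle=1$ for every unit $v$, and $\|T_n\|^2=1/\mathbb Ew_0^n\le n+1$. For larger even $n$, put $T_n=T_N\otimes T_{n-N}$, so that $\|T_n\|\le Ne^{\eta n}$. Define

$$
\phi=\sum_{n\ \rm even}P_nT_n,\qquad P_n=1+\tau+\dots+\tau^n .
$$

The norm bound follows from $|P_n|\le3$.

For a constant path, $\Psi_n=\psi_n(u)v^{\otimes n}$. The recurrence $P_{n+1}+\tau P_{n-1}=\alpha P_n$, with $P_{-1}=0$, gives $\sum_n(\pm1)^nP_n\psi_n=e^{\pm\alpha u}$. Hence $k[\phi]=\cosh\alpha u$ in this case.

For a general path, put $q=\phi-T_N\otimes\phi$. Equation (6) gives the renewal equation

$$
k(t,s)=Q(t,s)+\int_s^tK(t,r)k(r,s)\,dr, \tag{12}
$$

where

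$$
k=e^{-\alpha u}k[\phi],\qquad Q=e^{-\alpha u}k[q],\qquad K(t,s)=e^{-\alpha u}\langle T_N,\Psi_{N-1}(t,s)\otimes v(s)\rangle .
$$

Constants in the rest of this proof may depend on $N$. For $n\ge N$, we have $\|q_n\|\le3N|\tau|^{n-N}e^{\eta n}$. Equation (5) with $\rho=0.9$ therefore gives $Q,K=O(e^{-2\gamma u})$ for some $\gamma>0$.

Let $Q_*$ and $K_*$ be the kernels for constant paths. They do not depend on $v$. On bounded intervals, $Q$ and $K$ converge to them as $\kappa\to0$. For any $\theta>0$, a small enough $\kappa$ thus ensures

$$
|Q-Q_*|,\ |K-K_*|\le\theta e^{-\gamma u}. \tag{13}
$$

The Laplace transform of $\psi_n$ is $m(z)^{n+1}$, where $z=1/m+\tau m$ and $m\sim1/z$ at infinity. The function $m$ is analytic for $\operatorname{Re}z>2\sqrt{\max(\tau,0)}$, a half-plane containing $\alpha$. The resolvent kernel $K_*+K_**K_*+\cdots$ has transform $m^N/(1-m^N)$, evaluated at $z+\alpha$.

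The function $m^N/(1-m^N)$ has a simple pole at $\alpha$. Its other poles have real part at most $\alpha\cos(2\pi/N)$, and it decays as $|z|^{-N}$. Shifting the inversion contour shows that the resolvent kernel equals $c_*+O(e^{-\gamma u})$ for a constant $c_*$, after decreasing $\gamma$ if necessary.

Take $s=0$ and define

$$
\beta(t)=(Q-Q_*)(t,0)+\int_0^t(K-K_*)(t,r)k(r,0)\,dr,\qquad F(t)=\frac12+c_*\int_0^t\beta .
$$

Solving Eq. (12) with the constant-path resolvent gives

$$
k(t,0)=F(t)+\tfrac12e^{-2\alpha t}+\beta(t)+O\Big(\int_0^te^{-\gamma(t-r)}|\beta(r)|\,dr\Big).
$$

Suppose $|\beta|\le\sqrt\theta\,F$ on $[0,t]$, as holds initially. Then $F>0$ and $|F'|\le|c_*|\sqrt\theta\,F$ there. For small $\theta$, this implies $\frac12e^{-2\alpha t}\le F(t)$ and $F/2\le k\le3F$ on $[0,t]$.

Equation (13) now gives $|\beta(t)|=O(\theta F(t))$, which strictly improves the supposition. By continuity, these bounds hold for all $t$. Taking $|c_*|\sqrt\theta\le\eta$ completes the proof. ∎

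### E. Planting a Growing Mode

Let $e_B=(1,0)$, and set

$$
p=\Big\lfloor\frac{\log S}{200\log N}\Big\rfloor,\qquad y=\phi\otimes e_B\otimes\phi\otimes\cdots\otimes e_B\otimes\phi ,
$$

with $p$ copies of $\phi$. For large $N$, we have $\sum_ne^{-2\eta n}\|\phi_n\|\le N^3$, and hence $\sum_ne^{-2\eta n}\|y_n\|\le N^{3p}$.

Keep only the levels $n\le(\log S)/(40\eta)$ of $y$. The retained part has norm at most $N^{3p}S^{1/20}$. By Eq. (5) with $\rho=e^{4\eta}$, the discarded part contributes at most $N^{3p}S^{-1/20}e^{(\alpha+9\eta)u}$ to $k[y]$.

Apply Lemma 2 to the retained part, and note that $S^{-1/20}\le N^{-10p}$. We obtain a $\mathcal G$-measurable $\tilde y\in\operatorname{ran}\Pi$ with $\|\tilde y\|\le S$ and

$$
\langle\tilde y,U(t,s)e_1\rangle\,v_0(s)=J(t,s)+E(t,s),\qquad|E|\le2N^{-7p}e^{(\alpha+9\eta)u}, \tag{14}
$$

where $J(t,s)=k[y](t,s)v_0(s)$. On slow paths with $v_0\ge1/R$, Eq. (6) and Lemma 3 give

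$$
(4R)^{-p}\frac{u^{p-1}}{(p-1)!}e^{(\alpha-\eta)u}\le J\le2^p\frac{u^{p-1}}{(p-1)!}e^{(\alpha+\eta)u}. \tag{15}
$$

For $\zeta\in\mathbb C$, let $\lambda(\zeta)$ be the growth rate of Eq. (3) with $X_0$ replaced by $X_0+\zeta e_1\tilde y^T$. Put $\zeta_1=(88R\eta)^p$, and take $N$ large enough that $2^p\zeta_1\le1$.

**Lemma 4.** *For large $N$ and then large $S$, on the events of Lemmas 1 and 2,*

$$
\lambda(\zeta)\le\alpha+1000R\eta\quad\text{for }|\zeta|\le2^p\zeta_1,\qquad\qquad\lambda(\zeta_1)\ge\alpha .
$$

*Proof.* The signal $\tilde y^T\mathbf x(t)$ solves a Volterra equation with source $\tilde y^TU(t,0)\mathbf x(0)$ and kernel $\zeta(J+E)$. With weight $e^{-(\alpha+1000R\eta)u}$, this kernel has absolute integral at most $2^{-p}+2N^{-7p}/\eta<1/2$. The weighted signal is therefore bounded. By Duhamel's formula, so is the weighted solution. This proves the first assertion.

For the second, put $\zeta=\zeta_1$ and $\lambda_*=\alpha+10\eta$. Let $\chi$ be continuous with values in $[0,1]$, equal to one on $[0,p+1]$ and zero after $p+2$. Start from $\mathbf x(0)=0$ and add the source $e^{\lambda_*t}v_0(t)\chi(t)e_1$. Then

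$$
h(t)=\chi(t)+\zeta_1e^{-\lambda_*t}\,\tilde y^T\mathbf x(t)
$$

satisfies

$$
h(t)=h_+(t)+\int_0^t\hat E(t,s)h(s)\,ds,\qquad h_+(t)=\chi(t)+\int_0^t\hat J(t,s)h(s)\,ds,
$$

where hats denote multiplication by $\zeta_1e^{-\lambda_*u}$. Equation (15) becomes

$$
(22\eta)^p\frac{u^{p-1}}{(p-1)!}e^{-11\eta u}\le\hat J\le(176R\eta)^p\frac{u^{p-1}}{(p-1)!}e^{-9\eta u}.
$$

Set $W=p/\eta$. For large $N$ and $p$, we have:

1. $\hat J\le N^p$, and $\int_{t-p}^t\hat J(t,s)\,ds\le(176eR\eta)^p\le1/4$.
2. $\hat J\ge(22e^{-22}\eta)^p\ge N^{-2p}$ for $p\le u\le p+W$.
3. $\int_s^{s+W}\hat J(t,s)\,dt\ge4$, since the lower bound is $2^p$ times a gamma density with mean $W/11$.
4. $\int_0^t|\hat E(t,s)|\,ds\le N^{-6p}$.

We claim that $|h-h_+|\le h_+/2$ for all time. This holds strictly at zero. Suppose it holds on $[0,t]$, so that $h\ge h_+/2\ge0$ there. Put $I(r)=\int_0^rh$, with $I(r)=0$ for $r\le0$.

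Property 3 gives $I(r)\ge2I(r-W)$ for $r\le t$. Property 2 then gives $h_+(t)\ge\chi(t)+\frac12N^{-2p}I(t-p)$. Either $\chi(t)=1$ or $I(t-p)\ge I(1)\ge1/2$. In both cases,

$$
h_+(t)\ge\tfrac16N^{-2p}\,[1+I(t-p)] . \tag{16}
$$

Property 1 gives $\max_{[0,t]}h\le2+2N^pI(t-p)+\frac12\max_{[0,t]}h$, so

$$
\max_{[0,t]}h\le4N^p\,[1+I(t-p)] .
$$

Together with property 4, these inequalities yield $|h(t)-h_+(t)|\le24N^{-3p}h_+(t)$. This strictly improves the supposition, and continuity proves the claim.

By Eq. (16), $h\ge N^{-2p}/12$ for all time. After time $p+2$, the vector $\mathbf x$ solves the homogeneous equation and has norm at least a positive constant times $e^{\lambda_*t}$. Hence $\lambda(\zeta_1)\ge\lambda_*\ge\alpha$. ∎

### F. Removing the Planted Mode

We now complete the proof of the theorem. Put $\delta'=\delta/(\sigma\sqrt C R)$, and work on the events of Lemmas 1 and 2.

The function $\lambda(\zeta)$ is subharmonic [14,15]. Indeed, in the original time variable, the propagator $\mathcal U_\zeta$ is entire in $\zeta$. The exponent is the decreasing limit of the subharmonic functions $2^{-n}\mathbb E_f\log\|\mathcal U_\zeta(2^n,0)\|$.

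By Lemma 4, the function

$$
w(z)=\alpha+1000R\eta-\lambda(\zeta_1z)
$$

is nonnegative and superharmonic on the disc $|z|<r$, where $r=2^p$. Moreover, $w(1)\le1000R\eta$.

Suppose that $\lambda(\zeta_1z)\le\alpha-\delta'$ on a compact set $Z\subset[0,1]$ of length $|Z|\ge S^{-8}$. Consider the Green potential

$$
V(z)=\frac1{|Z|}\int_Z\log\left|\frac{r^2-zx}{r(z-x)}\right|dx .
$$

It is continuous, harmonic off $Z$, and zero on $|z|=r$. It also satisfies $V\le\log(4erS^8)$ and $V(1)\ge\log(r/2)$. Since $w\ge\delta'$ on $Z$, the minimum principle gives $w\ge\delta'V/\log(4erS^8)$. At $z=1$, for large $S$, we obtain

$$
1000R\,\frac{\log N}{N}\ \ge\ \delta'\,\frac{(p-1)\log2}{\log(4e\,2^pS^8)}\ \ge\ \frac{\delta'}{3000\log N}.
$$

This is false when $N$ is large enough in terms of $\delta'$ and $R$. Fix such an $N$, also with $\eta<\delta'$. By inner regularity of Lebesgue measure,

$$
\big|\{z\in[0,1]:\lambda(\zeta_1z)\le\alpha-\delta'\}\big|\le S^{-8}. \tag{17}
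$$

Now choose $z$ independently and uniformly in $[0,S^{-5}]$. Equation (17) gives

$$
\mathbb P\big(\lambda(\zeta_1z)\le\alpha-\delta'\big)=O(S^{-3}).
$$

Conditionally on $\mathcal G$ and $z$, the modification translates the first row of $X_0$ by a fixed vector. This vector is supported on the nonzero entries and has norm at most $S^{-4}$. Those entries are independent half-normal variables with prescribed signs and scale $(CS)^{-1/2}$.

Translating one such variable by $a$ changes its law by $O(\sqrt S|a|)$ in total variation. Summing over the row, the laws of the original and modified communities differ by $O(S^{-3})$. Therefore

$$
\mathbb P\big(\lambda(0)\le\alpha-\delta'\big)=O(S^{-3}).
$$

Lemma 1 supplies the upper bound. No constant depends on the law of the environment, so the theorem follows with $\nu_0=\kappa\sigma\sqrt C$. ∎

### G. Topology-Dependent Stability Thresholds

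**Corollary.** *Consider cosine forcing with fixed $d,\sigma,C,\varepsilon$.*

*(a) For every deterministic sequence of positive frequencies $\omega_S\to0$, we have $\Lambda\to\Lambda_{\rm ad}$ almost surely as $S\to\infty$.*

*(b) If the slow limit is taken first, then $\limsup_{\omega\to0}\Lambda\to\Lambda_{\rm ad}$ almost surely as $S\to\infty$.*

*Proof.* Part (a) follows from the theorem and the Borel–Cantelli lemma. For (b), Lemma 1 bounds all slow frequencies from above at once. If the upper limit is below $\Lambda_{\rm ad}-\delta$, then so is the exponent at $\omega=1/n$ for all large $n$. By Fatou's lemma and the theorem, this has probability at most $S^{-2}$. Borel–Cantelli applies again. ∎

The critical self-regulation $d_c=(1+\tau)\sigma\sqrt C\,M$ is thus sharp. For fixed $d<d_c$, a large community is unstable with high probability in any sufficiently slow environment covered by the theorem. For fixed $d>d_c$, it is stable with high probability. The ordering $\Lambda_{\rm PP}<\Lambda_{\rm Random}<\Lambda_{\rm CM}$ predicted in Ref. [4] holds in the same sense.

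## IV. Discussion

The adiabatic formula needs no isolated leading eigenvalue in these ensembles, and the required slowness does not become more stringent as species are added. The proof compares the finite community with its large-system limit only on intervals of length $\log^2S$. Positivity carries this information to infinite time for the modified community, and subharmonicity returns it to the original one.

The result has three limitations. First, the lower bound holds with high probability for each prescribed environment. It makes no claim about a waveform or frequency selected after inspecting the matrices. Second, the connectance is fixed, so networks of bounded degree are not covered. Third, we have not estimated $\nu_0$ or $S_0$, and the theorem gives no error bar at the simulated size $S=100$.

## V. Conclusion

For the three architectures of Ref. [4], we have proved that the time-averaged spectral edge is both an asymptotic lower bound and an asymptotic upper bound for the maximal Lyapunov exponent. The bounds are uniform over sufficiently slow, bounded, stationary ergodic environments independent of the network. Within this class, no choice of period or waveform improves the adiabatic stability threshold.

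## Appendix: A Commuting Family with the Same Limiting Spectra

The elliptic law and slow forcing alone do not imply Eq. (1). Let $S$ be even, and draw $S/2$ independent points $(\beta_k,h_k)$ uniformly from the unit sphere of $\mathbb C^2$. Put $L(z)=\sigma\sqrt C\,(z+\tau\bar z)$. Let $B$ and $H$ be block diagonal, with real $2\times2$ blocks representing multiplication by $L(\beta_k)$ and $L(h_k)$.

One coordinate of a uniform point on this sphere is uniform in the unit disc. By unitary invariance, $\beta_k+ch_k$ is uniform in the disc of radius $\sqrt{1+c^2}$ for every real $c$. The eigenvalues of $B+cH$ are $L(\beta_k+ch_k)$ and their conjugates. They therefore have the same limiting elliptic law and spectral edge as the ensembles of Sec. II, with no outliers.

However, $B$ and $H$ commute, so the cosine term cancels over each period. At every positive frequency,

$$
\Lambda=-d+\max_k\operatorname{Re}L(\beta_k)\longrightarrow-d+(1+\tau)\sigma\sqrt C
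$$

almost surely. This is strictly below $\Lambda_{\rm ad}$ for every $\varepsilon>0$. The lower bound of the theorem thus depends on more than the limiting instantaneous spectra.
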